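# How fast can critical point correlations decay? Index-weighted densities in isotropic Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We weight the critical points of a smooth isotropic Gaussian field in $d\ge2$ dimensions according to their Morse index, so that the mean density is zero, and find the two-point correlation at long range. Every such nonzero weight has an order $m\in\{1,\dots,d\}$. All orders occur, and only multiples of the signed density have order $d$. If the covariance and its first four derivatives follow a power law $r^{-\gamma}$ with $\gamma>-2$, the correlation decays exactly as $r^{-m(\gamma+4)}$, unless $m(\gamma+4)$ equals $d$ or $d+2$. In those cases no lower bound exists: we construct fields for which the correlation vanishes beyond a finite distance. Covariances that oscillate under a power-law envelope obey a different law, which we also determine. We give explicit examples in two and three dimensions.

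## 1. Introduction

Minima, maxima and saddles of Gaussian fields are used to describe chaotic waves, glassy landscapes and cosmological structure. Their correlations at large separation govern how much their numbers fluctuate in a large region.

Klein and Agam [1] expanded these correlations in the covariance $G$ of the field. For non-oscillating $G$ they found two leading corrections to the squared mean density, one proportional to $\nabla^4G$ and one to the squared Hessian of $G$. The linear term is present for minima, but disappears when all critical points are counted. It also disappears for certain power laws, such as $1/r$ in three dimensions. We ask how far such cancellations can be pushed by the choice of density and of field.

Much of the later work concerns short distances [2, 3, 4]. An integral formula valid at all distances is given in [5]. The signed density has been studied separately, with explicit results in the plane [6, 7, 8]. Gass [9] analyses the second and fourth Wiener chaos of the total count. Closest to our setting is the work of Azaïs, Dalmao and Delmas [10]. They prove a central limit theorem for arbitrary combinations of the counts by index when the covariance is integrable, and study degeneracy through Hermite coefficients of unbounded order. To our knowledge, the decay rates that such combinations can achieve have not been determined.

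Let $\phi$ be a centred Gaussian field on $\mathbb R^d$, $d\ge2$, with

$$\langle\phi_i(\mathbf x)\phi_j(\mathbf y)\rangle=-G_{ij}(\mathbf x-\mathbf y),\tag{1}$$

where subscripts denote derivatives and $G$ is smooth and radial. As in [1], $G$ may grow at infinity. Let $\varepsilon_k(r)$ be the largest modulus of a derivative of $G$ of order $k$ at $\mathbf r=(r,0,\dots,0)$. Throughout, we assume that $\varepsilon_2,\varepsilon_3,\varepsilon_4\to0$ as $r\to\infty$. We choose the units of length and of $\phi$ so that $G''(0)=-1$ and $G''''(0)=3$.

The index of the Hessian $H$ of $\phi$ is its number of negative eigenvalues. For a weight $w=(w_0,\dots,w_d)\in\mathbb R^{d+1}$, define

$$\rho_w=w_{\operatorname{ind}H}\,|\det H|\,\delta(\nabla\phi),\qquad \mathcal C_w(r)=\langle\rho_w(0)\rho_w(\mathbf r)\rangle,\qquad \mu_j=\langle\rho_w(\operatorname{Tr}H)^j\rangle .\tag{2}$$

The unsigned density has $w_k=1$, and the signed density has $w_k=(-1)^k$. In our units the moments $\mu_j$ depend only on $w$ and $d$. We call the least $m$ with $\mu_m\ne0$ the *order* of $w$. Thus $m\ge1$ means that the mean density is zero.

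Our central result is expressed through

$$D=r\frac{d}{dr},\qquad b(r)=\Big(\frac1r\frac d{dr}\Big)^2G(r),\qquad \eta=\varepsilon_4+\varepsilon_3^2 .$$

**Theorem 1.** *The map $w\mapsto(\mu_0,\dots,\mu_d)$ is a bijection of $\mathbb R^{d+1}$. Every nonzero weight has order at most $d$, each order $0,\dots,d$ occurs, and the weights of order $d$ are the nonzero multiples of $(-1)^k$. If $w$ has order $m\ge1$, then as $r\to\infty$*

$$\mathcal C_w(r)=\alpha_m\,(D+d)(D+d+2)\big[b(r)^m\big]+O\big(\eta^{m-1}\varepsilon_3^2+\eta^m(\eta+\varepsilon_2^2)\big),\tag{3}$$

*where*

$$\alpha_m=\frac{(d+1)\,\mu_m^2}{m!\,d\,(d-m+1)(d-m+2)(d+2)^{2m}}>0 .\tag{4}$$

Removing all terms of degree below $m$ would seem to require one condition for each invariant polynomial of $H$ of degree below $m$. The theorem shows that $m$ conditions suffice.

We say that $G$ follows a power law if, for some $A\neq0$ and $\gamma>-2$,

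$$G^{(k)}(r)=-A\,\frac{d^{k-1}}{dr^{k-1}}r^{-\gamma-1}+o(r^{-\gamma-k}),\qquad k=1,\dots,4 .\tag{5}$$

The case $\gamma=0$ is the logarithmic covariance.

**Theorem 2.** *Let $w$ have order $m\ge1$, let $\gamma>-2$, and put $\nu=m(\gamma+4)$.*

*(a) If $\nu\notin\{d,d+2\}$, every field satisfying (5) has*

$$\mathcal C_w(r)\sim\alpha_m\,[A(\gamma+2)]^m(\nu-d)(\nu-d-2)\,r^{-\nu}.\tag{6}$$

*(b) If $\nu\in\{d,d+2\}$, then for every $A>0$ there is a field satisfying (5) with $\mathcal C_w(r)=0$ for all sufficiently large $r$.*

We call the cases in (b) *resonant*. Random waves belong to a second class, in which, for some $A\ne0$ and $\gamma,\sigma>0$,

$$G^{(k)}(r)=Ar^{-\gamma}\Big[\frac{d^k}{dr^k}\cos\theta+o(1)\Big],\qquad\theta=\frac r\sigma+\theta_0,\qquad k=1,\dots,4.\tag{7}$$

**Theorem 3.** *Let $w$ have order $m\ge1$, and assume (7). Then*

$$\mathcal C_w(r)=\frac{\alpha_m(-A)^m}{\sigma^{2m+2}}\;\frac{\frac{d^2}{d\theta^2}\cos^m\theta+o(1)}{r^{m\gamma+2m-2}}+\frac{\beta_mA^{m+2}}{\sigma^{4m+8}}\;\frac{\cos^{m+2}\theta+o(1)}{r^{(m+2)\gamma}},\tag{8}$$

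*where*

$$\beta_m=\frac1{(m+2)!}\left[\frac{m!\,(d-m)\,\mu_m}{(d+2)^m\prod_{j=0}^{m+1}(d+2j)}\right]^2 .\tag{9}$$

*In particular $0<\limsup_{r\to\infty} r^\kappa|\mathcal C_w(r)|<\infty$, with $\kappa=\min\{m\gamma+2m-2,\,(m+2)\gamma\}$ for $m<d$, and $\kappa=d\gamma+2d-2$ for $m=d$.*

Section 2 proves the three theorems, with three calculations deferred to Appendix A. Section 3 specializes to two and three dimensions. Section 4 discusses the results and a consequence for number fluctuations. Appendix B supplies the details for Sections 3 and 4.

## 2. Asymptotic expressions for $\mathcal C_w(r)$

We first express $\mathcal C_w$ through a function of one symmetric matrix. A differential equation fixes the lowest Taylor coefficients of this function, and these give the asymptotics.

### 2.1 General formalism

At a single point, $\nabla\phi$ is a standard Gaussian vector independent of $H$, and

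$$\langle H_{ij}H_{kl}\rangle=\Gamma_{ijkl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.$$

This covariance is nondegenerate on symmetric matrices. For symmetric $M$ and $S$, set

$$f(M)=(2\pi)^{-d/2}w_{\operatorname{ind}M}|\det M|,\qquad F(S)=\langle f(H+S)\rangle=\sum_{n\ge0}F_n(S).\tag{10}$$

The function $F$ is entire, and $F_n$ is its homogeneous part of degree $n$. Each $F_n$ is invariant under orthogonal conjugation. We write $\partial$ for the symmetric matrix of operators $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial S_{ij}$, so that $dF=\operatorname{Tr}(\partial F\,dS)$.

The covariance between $\nabla\phi(0)$ and $\nabla\phi(\mathbf r)$ is diagonal, with entries $a_n=-G_{nn}(\mathbf r)$. For large $r$ we have $|a_n|<1$. Condition both gradients to vanish. By Gaussian regression, the Hessians at the two points become centred Gaussian matrices $H_1,H_2$, each with covariance $\Gamma-U$, and with cross-covariance $K$, where

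$$U_{ijkl}=\sum_n\frac{G_{ijn}G_{kln}}{1-a_n^2},\qquad K_{ijkl}=G_{ijkl}-\sum_n\frac{a_nG_{ijn}G_{kln}}{1-a_n^2}.\tag{11}$$

The Kac–Rice formula ([11, Ch. 6]; see also [5, Theorem 2]) reads

$$\mathcal C_w(r)=\prod_{n=1}^d(1-a_n^2)^{-1/2}\;\Psi(K,U),\qquad\Psi(K,U)=\langle f(H_1)f(H_2)\rangle .\tag{12}$$

Since $\Gamma$ is nondegenerate, $\Psi$ is smooth near $K=U=0$, and we expand it there as in [1]. Gaussian densities solve the heat equation, so a derivative in the covariance can be replaced by two derivatives in the mean. The Taylor terms of $\Psi$ are therefore

$$T_{lpq}=\frac{(K\cdot\partial\partial')^l\,(-\frac12U\cdot\partial\partial)^p\,(-\frac12U\cdot\partial'\partial')^q}{l!\,p!\,q!}\,F_{l+2p}(S)\,F_{l+2q}(S').\tag{13}$$

Here $\partial'$ acts on $S'$, and $K\cdot\partial\partial'=\sum K_{ijkn}\partial_{ij}\partial'_{kn}$, with the same convention for $U$.

### 2.2 The order of a weight

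The function $f$ is locally Lipschitz. Away from $\det M=0$ it is locally a multiple of $\det M$, so $M\,\partial f=fI$ almost everywhere. We put $M=H+S$ and average. Gaussian integration by parts gives

$$\langle H_{ij}\,u(H+S)\rangle=(\delta_{ij}X+2\partial_{ij})\langle u(H+S)\rangle,\qquad X=\operatorname{Tr}\partial,$$

for any $u$ of polynomial growth. Hence $F$ solves the matrix equation

$$S\,\partial F+LF=F\,I,\qquad L=X\partial+2\partial^2.\tag{14}$$

In homogeneous parts, with $F_{-1}=F_{-2}=0$, this is

$$LF_{n+2}=F_nI-S\,\partial F_n.\tag{15}$$

Define $e_n$ by $\det(S+tI)=\sum_nt^{d-n}e_n(S)$. Thus $e_n$ is the sum of the principal $n\times n$ minors, and $e_n=0$ for $n>d$.

On general matrices, $\partial^2\det/\partial M_{ij}\partial M_{kl}$ is antisymmetric in $j$ and $l$. Since $\Gamma$ is fully symmetric, all Wick contractions cancel, and $\langle\det(H+S)\rangle=\det S$. This is a standard fact [12]. Equation (14) for the signed weight now gives $L\det=0$. Replacing $S$ by $S+tI$ in both identities, we get

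$$\langle e_n(H+S)\rangle=e_n(S),\qquad Le_n=0.\tag{16}$$

**Lemma.** *An invariant homogeneous polynomial $P$ of degree $n$ with $LP=0$ is a multiple of $e_n$. In particular, $P=0$ if $n>d$.*

*Proof.* Apply $\partial^{k-2}$ to $LP=0$ and take the trace. This gives $\operatorname{Tr}(\partial^k)P=-\frac12X\operatorname{Tr}(\partial^{k-1})P$ for $k\ge2$, and so

$$\operatorname{Tr}(\partial^k)P=-2(-X/2)^kP,\qquad k\ge1.$$

Traces of powers generate the invariant polynomials. Hence, for every invariant homogeneous $Q$ of degree $n$, the number $Q(\partial)P$ is a multiple of $X^nP=n!\,P(I)$.

If $P(I)=0$, the choice $Q=P$ gives $P(\partial)P=0$. This number is a positively weighted sum of the squared coefficients of $P$, so $P=0$. For $n\le d$ we can arrange $P(I)=0$ by subtracting a multiple of $e_n$.

For $n>d$, use the identity of formal series

$$\det(I+z\partial)P=\exp\Big(-\sum_{k\ge1}\frac{(-z)^k}k\operatorname{Tr}\partial^k\Big)P=(1-zX/2)^{-2}P.$$

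The left side has degree at most $d$ in $z$. The coefficient of $z^n$ therefore gives $X^nP=0$, and again $P=0$. ∎

Let $w\ne0$. Gaussian convolution is injective on functions of polynomial growth, so $F\neq0$. Let $n_0$ be its lowest degree. By (15), $LF_{n_0}=LF_{n_0+1}=0$. The lemma shows that $n_0\le d$, and that these two parts are multiples of $e_{n_0}$ and $e_{n_0+1}$. In particular, $F(tI)$ vanishes to order exactly $n_0$ at $t=0$.

On the other hand, $\langle H\operatorname{Tr}H\rangle=(d+2)I$, so shifting the Gaussian density gives

$$F(tI)=\exp\Big(-\frac{d\,t^2}{2(d+2)}\Big)\sum_{j\ge0}\frac{\mu_j\,t^j}{j!\,(d+2)^j}.$$

It follows that $n_0$ is the order $m$ of $w$, and that

$$F=c\,e_m+c'e_{m+1}+F_{m+2}+\cdots,\qquad c=\frac{(d-m)!\,\mu_m}{d!\,(d+2)^m}.\tag{17}$$

Since $m\le d$ for every $w\ne0$, the linear map $w\mapsto(\mu_0,\dots,\mu_d)$ is injective, hence bijective. The weights with $\mu_0=\dots=\mu_{d-1}=0$ form a line. This line contains the signed weight, for which $F\propto\det S$. The first part of Theorem 1 is proved.

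### 2.3 Long-range asymptotics

Let $m\ge1$. By (17), $T_{lpq}$ vanishes unless $l+2p\ge m$ and $l+2q\ge m$. These inequalities force $l+p+q\ge m$, so $\Psi$ vanishes to order $m$ at the origin.

Both $U_{ijkl}$ and $K_{ijkl}-G_{ijkl}$ are $O(\varepsilon_3^2)$. The terms of degree $m$ that contain one of them are $O(\eta^{m-1}\varepsilon_3^2)$. The Taylor remainder is $O(\eta^{m+1})$, and the prefactor in (12) is $1+O(\varepsilon_2^2)$. Up to the error in (3), therefore, $\mathcal C_w=c^2Q_m$, where

$$Q_m(r)=\frac1{m!}\Big(\sum G_{ijkl}\partial_{ij}\partial'_{kl}\Big)^me_m(S)e_m(S')=\big\langle e_m(H(0))\,e_m(H(\mathbf r))\big\rangle .$$

The second equality follows from (16) and Wick's theorem. Appendix A.1 shows that

$$Q_m=\frac1{m!}\prod_{j=1}^{m-1}(d-j)(d-j+2)\;(D+d)(D+d+2)\big[b^m\big].\tag{18}$$

Inserting $c$ from (17) gives (3) and (4), which completes the proof of Theorem 1.

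Under (5), we have $\varepsilon_k=O(r^{-\gamma-k})$, and the error in (3) is $O(r^{-\nu-\gamma-2})$. Also $b\sim A(\gamma+2)r^{-\gamma-4}$, and this relation may be differentiated twice. Theorem 2(a) follows.

For a weight of order zero, the same expansion gives

$$\mathcal C_w=\mu_0^2+\frac{\mu_1^2}{d^2(d+2)^2}\nabla^4G+\frac{\mu_0^2}2\sum_{i,j}G_{ij}^2+O(\varepsilon_2^4+\varepsilon_3^2+\varepsilon_4^2),$$

which is the form found in [1].

### 2.4 Oscillating covariances

Assume (7). Then $b=-A\sigma^{-2}r^{-\gamma-2}[\cos\theta+o(1)]$, and this may be differentiated twice. By (18), $c^2Q_m$ equals the first term of (8). For $m=1$ the error in (3) is $O(r^{-2\gamma})$, and (8) follows. For $m\ge2$ that error can exceed the main term, so we need finer estimates.

Call an index *transverse* if it differs from 1. In the Taylor expansion of $G(\sqrt{r^2+|\mathbf y|^2})$, the coefficient of $(|\mathbf y|^2/2)^j$ is $(r^{-1}d/dr)^jG/j!$. Hence a derivative of $G$ of order two to four with $t$ transverse indices is $O(r^{-\gamma-t/2})$. By (11), entries with $t$ transverse indices satisfy

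$$K_{ijkl}=O(r^{-\gamma-t/2}),\qquad U_{ijkl},\ K_{ijkl}-G_{ijkl}=O(r^{-2\gamma-t/2}).$$

Thus $T_{lpq}=O(r^{-N\gamma})$, where $N=l+2p+2q$.

Every monomial of $e_n$ has at least $2(n-1)$ transverse indices. Each factor $F_n$ in (13) with $n\in\{m,m+1\}$ therefore improves this bound by $r^{-(n-1)}$.

Suppose first that $m<d$. Truncating the Taylor series after degree $m+2$ costs $O(r^{-(m+3)\gamma})$, and the same bound covers the terms with $N\ge m+3$. In a nonzero term, the degrees $l+2p$ and $l+2q$ lie between $m$ and $N$ and have the parity of $N$. They both equal $N$ only when $p=q=0$. Four kinds of term remain:

- $T_{m00}=c^2Q_m+O(r^{-(m+1)\gamma-2m+2})$.
- $T_{m+1,0,0}=O(r^{-(m+1)\gamma-2m})$.
- The terms with $N=m+2$ and $(p,q)\ne(0,0)$ contain $F_m$, and are $O(r^{-(m+2)\gamma-1})$.
- $T_{m+2,0,0}=(\partial_{11}^{m+2}F_{m+2})^2\,G''''(r)^{m+2}/(m+2)!+o(r^{-(m+2)\gamma})$.

Appendix A.2 shows that

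$$\partial_{11}^{m+2}F_{m+2}=\frac{(-1)^m\,m!\,(d-m)\,\mu_m}{(d+2)^m\prod_{j=0}^{m+1}(d+2j)}.\tag{19}$$

The prefactor in (12) tends to 1, so (8) and (9) follow.

If $m=d$, then $f$ and $F$ are multiples of the determinant, and the Taylor series is finite and exact. Its terms have $l+2p=l+2q=d$ and are $O(r^{-(d+2p)\gamma-2d+2})$. Only $T_{d00}$ contributes at leading order. This is (8) with $\beta_d=0$.

Finally, when the two powers of $r$ in (8) coincide, their coefficients are trigonometric polynomials of different degrees and cannot cancel. This proves Theorem 3.

### 2.5 Resonant power laws

Let $\nu\in\{d,d+2\}$ and $A>0$. We treat $\mathcal C_w(r)=0$ as a differential equation for $G$. Put

$$s_1=r^{-\gamma-2},\qquad s_2=r^{-\gamma-4},\qquad u=-r^{\gamma+1}G',\qquad v=(r^{\gamma+4}b)^m,$$

and look for a solution with $b>0$.

For $k=2,3,4$, each derivative of $G$ of order $k$ at $\mathbf r$ is $r^{-\gamma-k}$ times a smooth function of $(u,v,Dv,D^2v)$. By (11), the quantities $a_n/s_1$, $K/s_2$ and $U/(s_1s_2)$ are smooth in these variables and in $s_1$, near $s_1=0$. Since $\Psi$ vanishes to order $m$,

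$$\mathcal C_w=s_2^m\,\Theta(s_1,s_2,u,v,Dv,D^2v),$$

with $\Theta$ smooth near $s_1=s_2=0$. At $s_1=s_2=0$, formula (18) gives

$$\Theta=\alpha_m(D+d-\nu)(D+d+2-\nu)v=\alpha_m(D^2v\pm2Dv).$$

Resonance enters here, because no term proportional to $v$ is left. So $\Theta$ vanishes at the point

$$s_1=s_2=0,\qquad u=A,\qquad v=[A(\gamma+2)]^m,\qquad Dv=D^2v=0 .$$

Near this point the implicit function theorem solves $\Theta=0$ for $D^2v$. We add the identities

$$Du=(\gamma+2)u-v^{1/m},\qquad Ds_1=-(\gamma+2)s_1,\qquad Ds_2=-(\gamma+4)s_2 .$$

The result is a smooth autonomous system for $(s_1,s_2,u,v,Dv)$ in the time $\log r$, and the chosen point is an equilibrium.

We use the stable manifold theorem in the following form [13, Ch. IX]. At any equilibrium, hyperbolic or not, there is a local $C^1$ manifold, tangent to the stable subspace of the linearization, on which trajectories converge exponentially.

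The equations for $s_1,s_2$ are closed and have negative rates. The stable subspace therefore projects onto the $(s_1,s_2)$ plane, and the manifold projects onto a neighbourhood of the origin. For large $r_0$, start a trajectory on the manifold above $(r_0^{-\gamma-2},r_0^{-\gamma-4})$. It solves $\mathcal C_w=0$ for $r\ge r_0$. Each $D^ju$ with $j\ge1$ is a smooth function of the state that vanishes at the equilibrium. Hence, for some $\delta>0$,

$$D^j(u-A)=O(r^{-\delta})\qquad\text{for every }j\ge0.\tag{20}$$

Appendix A.3 constructs a field, normalized as in Section 1, with $G'=-r^{-\gamma-1}u$ for all large $r$. By (20) it satisfies (5), and Theorem 2(b) follows.

## 3. Application in two and three dimensions

### 3.1 Two dimensions

The weights of mean zero are spanned by $(1,0,-1)$, which counts minima minus maxima, and by the signed weight $(1,-1,1)$. The first has order 1. Its only resonance is the logarithmic case $\gamma=0$.

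For the signed weight, $c=1/2\pi$, and the leading term of (3) is

$$\frac3{8\pi^2}(D+2)(D+4)\big[b^2\big].$$

Planar random waves have $\gamma=\frac12$, and the envelopes of the two correlations decay as $r^{-1/2}$ and $r^{-3}$.

### 3.2 Three dimensions

Here an intermediate order appears. Consider the contrast between extrema and saddles,

$$\rho_*=\frac{\rho_{\rm ext}}{\langle\rho_{\rm ext}\rangle}-\frac{\rho_{\rm sad}}{\langle\rho_{\rm sad}\rangle}.$$

It has $\mu_0=0$ by construction, and $\mu_1=0$ by the symmetry $\phi\to-\phi$. Appendix B.1 gives $\mu_2=30\sqrt6$, so the leading term of (3) is

$$\frac{24}{25}(D+3)(D+5)\big[b^2\big].$$

For random waves, our units give $G=\frac35\,z^{-1}\sin z$ with $z=\sqrt5\,r$. The two terms of (8) then have the same order, and

$$\mathcal C_*(r)=\frac{432\cos2z+\frac4{49}\sin^4z+o(1)}{z^4}.$$

The table lists all the cases with mean density zero.

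| Order | Weights | Non-resonant power law | Resonant $\gamma$ | Random wave envelope |
|---|---|---|---|---|
| 1 | $\mu_1\ne0$ | $r^{-(\gamma+4)}$ | $-1,\ 1$ | $r^{-1}$ |
| 2 | a nonzero multiple of $\rho_*$, plus any multiple of the signed density | $r^{-2(\gamma+4)}$ | $-3/2$ | $r^{-4}$ |
| 3 | a nonzero multiple of the signed density | $r^{-3(\gamma+4)}$ | none | $r^{-7}$ |

## 4. Discussion

For a power-law field at which no order is resonant, for example when $\gamma>d-2$, the weights of mean zero produce exactly $d$ decay rates. None is faster than $r^{-d(\gamma+4)}$, and only multiples of the signed density reach this bound. The two special cases noted in [1], namely $\gamma=1$ in three dimensions and the logarithm in two, are resonances of order 1. At every resonance, a correction to the tail of $G$ that is smaller by a power of $r$ can remove the long-range correlation of a given weight entirely.

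For oscillating covariances the signed density is again the fastest among weights of mean zero. When $\gamma+1<m<d$, however, the term of degree $m+2$ dominates the term of degree $m$. The reason is that two distant points are coupled mainly through waves travelling along the line between them. Such waves have Hessians of rank one, on which $e_m$ vanishes and $F_{m+2}$ does not.

Theorem 1 also covers rapid decay. For $G=e^{-r^2/2}$ and $m\ge1$ it gives $\mathcal C_w\sim\alpha_mm^2r^4e^{-mr^2/2}$.

The order of a weight is visible in number fluctuations as well. Let $N_R$ be the total weight of the critical points in a ball $B_R$ of radius $R$.

**Corollary.** *Let $G'(r)=-r\,[1+r^2/(\gamma+2)]^{-1-\gamma/2}$ with $\gamma>-2$. Let $w$ have order $m\ge1$, and suppose that $\nu=m(\gamma+4)<d$. Then $R^{\nu/2-d}N_R$ converges in law to a nonzero $m$-fold Wiener–Itô integral.*

The proof is in Appendix B.2. The limit is not Gaussian for $m\ge2$. Since the hypothesis can be met whenever $d>2m$, index-weighted counts produce limits in Wiener chaoses of every order.

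Our arguments use isotropy, and they require the weight to depend on the index alone. We make no claim about anisotropic fields or about weights that depend on the height of the critical point.

## Appendix A. Details for Section 2

### A.1 Proof of (18)

At a fixed $r>0$, both sides of (18) are polynomials in $(b,Db,D^2b)$. For finite sums $G=\sum_a p_ae^{-t_ar^2/2}$ with $p_a,t_a>0$, these triples fill an open set, because the vectors $(t^2,t^3,t^4)$ span $\mathbb R^3$. It suffices to treat such sums.

The coefficient of $y_1\cdots y_m$ in $e_m(\sum_iy_i\mathbf k_i\mathbf k_i^T)$ is the Gram determinant

$$W(\mathbf k_1,\dots,\mathbf k_m)=\det(\mathbf k_i\cdot\mathbf k_j).$$

If $\lambda$ is the spectral measure of $G$, it follows that

$$m!\,Q_m=\int W^2\,e^{i\mathbf r\cdot(\mathbf k_1+\dots+\mathbf k_m)}\,d\lambda^{\otimes m}.$$

In one term of the expansion of $\lambda^{\otimes m}$ we have $\mathbf k_i=\sqrt{t_i}\,\xi_i$, with independent standard Gaussian vectors $\xi_i$. Let $T=\sum t_i$. An orthogonal mixing of $\xi_1,\dots,\xi_m$ preserves their joint law and their Gram determinant, and can turn $\sum\sqrt{t_i}\,\xi_i$ into $\sqrt T\,\xi_1$.

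By Gram–Schmidt, $W(\xi_1,\dots,\xi_m)$ is $|\xi_1|^2$ times a product of independent $\chi^2$ variables. These have $d-1,\dots,d-m+1$ degrees of freedom and are independent of $\xi_1$. The term therefore equals

$$\prod_{i=1}^m t_i^2\,\prod_{j=1}^{m-1}(d-j)(d-j+2)\;\big\langle|\xi_1|^4e^{i\sqrt T\,\mathbf r\cdot\xi_1}\big\rangle .$$

The last average is

$$T^{-2}\nabla^4e^{-Tr^2/2}=(D+d)(D+d+2)e^{-Tr^2/2}.$$

Since $b=\sum_ap_at_a^2e^{-t_ar^2/2}$, summing the terms gives (18).

### A.2 Proof of (19)

Let $m<d$. Put $n=m+2$, $P=F_n$ and $e=e_{m+1}$. Expanding $(S+tI)\,\partial\det(S+tI)=\det(S+tI)\,I$ in $t$ gives $\partial e=e_mI-S\,\partial e_m$. By (15) and (16),

$$LP=c\,\partial e,\qquad Le=0 .$$

Introduce the formal series

$$Y=\operatorname{Tr}\big[\partial(I-z\partial)^{-1}\big],\qquad Z=\det(I-z\partial)^{-1/2}=\sum_{k\ge0}Z_kz^k .$$

They satisfy $Z'=\frac12YZ$, where the prime is $d/dz$. Apply $z(I-z\partial)^{-1}$ to the two equations and take traces:

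$$(2+zX)YP=2XP+czYe,\qquad(2+zX)Ye=2Xe .$$

Now apply $Z/2$. The second equation becomes $(2+zX)Z'e=XZe$, whose solution is $Ze=(1+zX/2)e$. The first then becomes

$$(2+zX)Z'P=XZP+\tfrac12czXe .$$

Comparing coefficients gives $Z_2P=\frac18cXe$, and $2(k+1)Z_{k+1}P=-(k-1)XZ_kP$ for $k\ge2$. Hence

$$Z_nP=\frac{(-1/2)^n\,c}{n(n-1)}\,X^{m+1}e=\frac{(-1/2)^n\,c}{n(n-1)}\,\frac{d!}{(d-m-1)!}.$$

We also have $Z=\langle\exp(\frac12z\,\xi^T\partial\,\xi)\rangle$ for a standard Gaussian vector $\xi$. By the invariance of $P$,

$$Z_nP=2^{-n}\langle P(\xi\xi^T)\rangle=2^{-n}\prod_{j=0}^{n-1}(d+2j)\;\frac{\partial_{11}^nP}{n!}.$$

Equating the two expressions and inserting $c$ gives (19).

### A.3 A field with the prescribed tail

Let $u$ satisfy (20). At a resonance, $0<\gamma+2\le d$. Fix a smooth function $\chi$ that vanishes for $r\le\frac12$ and equals 1 for $r\ge1$. For large $R$, define radial functions by

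$$g_R'(r)=-\chi(r)\,r^{-\gamma-1}u(Rr),\qquad\psi_R=-\nabla^2g_R .$$

Define $g_\infty$ and $\psi_\infty$ in the same way, with $A$ in place of $u$. We first show that $\hat\psi_R\ge0$ at low frequencies, and then repair the other frequencies without changing the tail.

*Low frequencies.* For $r\ge1$ we have $\psi_\infty=A(d-\gamma-2)r^{-\gamma-2}$. If $\gamma+2<d$, its Fourier transform is a positive multiple of $|\mathbf k|^{\gamma+2-d}$ plus a bounded function. If $\gamma+2=d$, then $\psi_\infty$ has compact support, and its integral is positive by the divergence theorem. In both cases there are $c_0>0$ and $k_0\in(0,1)$ such that

$$\hat\psi_\infty(\mathbf k)\ge c_0|\mathbf k|^{\gamma+2-d}\qquad\text{for }0<|\mathbf k|\le k_0 .$$

Moreover $\hat\psi_\infty$ decreases rapidly at infinity, because the high derivatives of $\psi_\infty$ are integrable.

By (20), the derivatives of order $n$ of $\psi_R-\psi_\infty$ are $O(R^{-\delta}r^{-\gamma-2-\delta-n})$. Split this function smoothly into pieces supported where $r\asymp2^j$, $j\ge0$. Integration by parts bounds the transform of the $j$th piece by

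$$C_NR^{-\delta}\,2^{j(d-\gamma-2-\delta)}(1+2^j|\mathbf k|)^{-N}$$

for every $N$. The sum over $j$ is $O(R^{-\delta}|\mathbf k|^{\gamma+2-d})$ for $|\mathbf k|\le1$, and decreases rapidly for $|\mathbf k|\geq1$. So for all large $R$, the function $\hat\psi_R$ is integrable and is nonnegative on $|\mathbf k|\le k_0$. Outside this ball it is bounded and rapidly decreasing, uniformly in $R$.

*Other frequencies.* Let $M_j$ bound $|\hat\psi_R|/|\mathbf k|^2$, uniformly in $R$, on the shell $2^{j-1}<|\mathbf k|\le2^j$. For $j=0$ use the shell $k_0\le|\mathbf k|\le1$. We may take $M_j=O(2^{-jN})$ for every $N$.

Choose a smooth radial $h_0$ supported in the unit ball, with $\hat h_0\ge0$ everywhere and $\hat h_0\ge1$ on $|\mathbf k|\le1$. A multiple of the self-convolution of a nonnegative radial bump will do. Then

$$h(\mathbf x)=\sum_{j\ge0}M_j2^{jd}h_0(2^j\mathbf x)$$

is smooth, is supported in the unit ball, and does not depend on $R$.

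By construction, $\hat\psi_R+|\mathbf k|^2\hat h$ is nonnegative and has finite moments of all orders. Multiplied by $k_ik_j/|\mathbf k|^2$, it is the spectral density of a smooth stationary Gaussian gradient field. The function $G$ of this field has the same Laplacian as $g_R+h$. Both are smooth and radial, so they differ by a constant.

*Normalization.* After rescaling, $R^{-\gamma}(g_R+h)(\mathbf x/R)$ also defines a field through (1). Its radial derivative is $-r^{-\gamma-1}u(r)$ for $r\ge R$. Its second and fourth derivatives at the origin are $O(R^{-\gamma-2})$ and $O(R^{-\gamma-4})$.

Fix a large $R$, and add an independent field with covariance $Bh_0(\mathbf x/\ell)$. The constants $B,\ell>0$ can be chosen so that the sum has $G''(0)=-1$ and $G''''(0)=3$. The tail is unchanged for $r\ge\max(R,\ell)$, as required.

## Appendix B. Details for Sections 3 and 4

### B.1 The constant in three dimensions

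We use the reduction to the Gaussian orthogonal ensemble (GOE) from [14, 3]. In law, $H=\sqrt2\,(M-\Lambda I)$, where $M$ is a $3\times3$ GOE matrix with diagonal variance 1, and $\Lambda$ is an independent centred Gaussian of variance $\frac12$.

Let $q_k$ be the density of the $k$th smallest eigenvalue of the $4\times4$ GOE. Then $\langle|\det(M-xI)|\,1_{\operatorname{ind}(M-xI)=k}\rangle\propto e^{x^2/2}q_{k+1}(x)$. For the weight concentrated on index $k$, this gives

$$F(tI)\propto e^{-t^2/2}\int q_{k+1}(x)\,e^{-x^2/2-\sqrt2\,tx}\,dx .$$

The $q_k$ are computed in [3, Section 3.2], and satisfy $q_{5-k}(x)=q_k(-x)$. With $\Phi$ the standard normal distribution function, the even parts of $2\pi e^{x^2/2}(q_3+q_4)$ and $2\pi e^{x^2/2}(q_3-q_4)$ are, respectively,

$$\tfrac\pi{\sqrt2}(2x^3-3x)\big(\Phi(x)-\tfrac12\big)+\tfrac{3\sqrt\pi}2(1+2x^2)e^{-x^2/2},$$

$$\sqrt{2\pi}\,\big(1-\tfrac{x^2}2\big)e^{-x^2}-\tfrac\pi{\sqrt2}(2x^3-3x)\big(\Phi(\sqrt2x)-\tfrac12\big).$$

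For $J_n^\pm=\int x^ne^{-x^2/2}(q_3\pm q_4)\,dx$, integration by parts yields

$$J_0^+=\frac{29}{12\sqrt6},\qquad J_0^-=\frac12,\qquad J_2^+=\frac2{\sqrt6},\qquad J_2^-=-\frac18 .$$

For $\rho_*$, the coefficient of $t^2$ in $F(tI)$ is therefore

$$3c=\frac{J_2^+-J_2^-}{J_0^+-J_0^-}-\frac{J_2^++J_2^-}{J_0^++J_0^-}=\frac{3\sqrt6}5 .$$

By (17), $\mu_2=150c=30\sqrt6$.

### B.2 Proof of the corollary

We follow the reduction method of Dobrushin and Major [15]. Put $s=1+\gamma/2$. The function $-G'/r$ is the average of $e^{-tr^2/2}$ over a gamma law of shape and rate $s$. The field therefore exists, and its spectral density is

$$\Sigma(\mathbf k)\propto|\mathbf k|^{\gamma-d}\int_0^\infty y^{(\gamma-d)/2-1}e^{-sy|\mathbf k|^2-1/(2y)}\,dy .$$

Since $\gamma<d$, the integral increases to a finite limit as $|\mathbf k|\downarrow0$. The field satisfies (5) with $A>0$.

*Variance.* As $\Sigma>0$, formula (12) holds for all $r>0$. Its prefactor is $O(r^{-d})$ as $r\to0$. The first column of each Hessian differs from $[\nabla\phi(\mathbf r)-\nabla\phi(0)]/r$ by a vector of variance $O(r^2)$, and conditioning does not increase variances. Hence $\mathcal C_w=O(r^{2-d})$, which is locally integrable. By (6) and $\nu<d$,

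$$\langle N_R^2\rangle=O(R^d)+\iint_{B_R\times B_R}\mathcal C_w(|\mathbf x-\mathbf y|)\,d\mathbf x\,d\mathbf y\sim C R^{2d-\nu},\qquad C>0.$$

By (18), $\tilde N_R=c\int_{B_R}e_m(H(\mathbf x))\,d\mathbf x$ has the same asymptotic second moment.

*Reduction.* The Taylor coefficients of $F$ are the averages of $f$ against Hermite polynomials. By (16) and (17), $f-ce_m$ is therefore orthogonal to all polynomials in $H$ of degree at most $m$. Likewise, $e_m$ is orthogonal to those of degree below $m$.

The conditional mean of $e_m(H(\mathbf y))$ given $H(\mathbf x)$ is a polynomial of degree at most $m$. Because $\nabla\phi(\mathbf x)$ is independent of $H(\mathbf x)$, the part of degree $m$ is unchanged by the further condition $\nabla\phi(\mathbf x)=0$. The weighted Kac–Rice formula [11, Theorem 6.4] thus gives

$$\langle N_R\,e_m(H(\mathbf y))\rangle=\int_{B_R}\big\langle f(H(\mathbf x))\,e_m(H(\mathbf y))\,\big|\,\nabla\phi(\mathbf x)=0\big\rangle\,d\mathbf x=c\int_{B_R}Q_m(|\mathbf x-\mathbf y|)\,d\mathbf x .$$

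So $\langle N_R\tilde N_R\rangle=\langle\tilde N_R^2\rangle$, and $\langle(N_R-\tilde N_R)^2\rangle=o(R^{2d-\nu})$.

*Limit.* By (16), $e_m(H)$ lies in the $m$th Wiener chaos. After the substitution $\mathbf k_i\to\mathbf k_i/R$, the variable $R^{\nu/2-d}\tilde N_R$ has the law of the Wiener–Itô integral with kernel

$$\frac{(-1)^mc}{m!}\,W(\mathbf k_1,\dots,\mathbf k_m)\;\hat 1_{B_1}(\mathbf k_1+\dots+\mathbf k_m)\prod_{i=1}^m\big[R^{\gamma-d}\,\Sigma(\mathbf k_i/R)\big]^{1/2}.$$

The last product increases with $R$, and the $L^2$ norm of the kernel stays bounded by the variance estimate. By monotone and dominated convergence, the kernels converge in $L^2$ to a nonzero limit. This proves the corollary.
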